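# RCC-8 in $\mathcal O(n/\log n)^n$ Time and Polynomial Space, and a Faster Algorithm for RCC-5

Claude

*Autonomous unpublished manuscript*

## Abstract

The *region connection calculus* RCC-8 is a standard NP-hard formalism for qualitative spatial reasoning. Lagerkvist, Groven and Eriksson recently gave an algorithm for $n$ variables that uses $\mathcal O^*((cn/\log n)^n)$ time and $\mathcal O^*((cn/\log n)^{n/2})$ space, for some constant $c$. We improve this in two ways. First, we solve all of RCC-8 in *polynomial* space within the same time bound, up to the value of $c$. Second, for a fragment that has 182 of the 256 relations and contains RCC-5, we lower the time to $\mathcal O^*((cn/(\log n\log\log n))^n)$, using $n^{o(n)}$ space. Both algorithms are deterministic and rely on no complexity assumptions. They exploit the chains of the parthood order. A solution with only short chains has a short description, while the order of a long chain can be computed and need not be guessed.

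## 1 Introduction

*Qualitative reasoning* describes objects in space or time by their mutual relations, without coordinates. The best-known spatial formalism is the *region connection calculus* (Randell, Cui, & Cohn, 1992), in its variants RCC-8 and RCC-5. Consistency is NP-complete for both (Renz & Nebel, 1999), and since the domain is infinite, one cannot simply try all assignments. Branching on the constraints takes $2^{\mathcal O(n^2)}$ time for $n$ variables. Jonsson, Lagerkvist, and Osipov (2021) showed that it suffices to enumerate orderings of the variables. This gives $\mathcal O^*((0.531n)^n)$ time for RCC-8 and $\mathcal O^*((0.368n)^n)$ for RCC-5, in polynomial space. For partially ordered time, a special case of RCC-5, the constant was lowered by Eriksson and Lagerkvist (2023).

Lagerkvist, Groven, and Eriksson (2026, Theorem 19) gave the first $o(n)^n$ bound for RCC-8. Their dynamic programming algorithm runs in $\mathcal O^*((cn/\log n)^n)$ time, and we know of no better bound even for RCC-5. Its speed comes from storing large sets of partial solutions, and the space bound is $\mathcal O^*((cn/\log n)^{n/2})$. This leaves two questions. Is superexponential space needed to beat enumeration? Can one save more than a factor $\log n$ per variable?

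Our first contribution answers the first question: RCC-8 is solvable in $\mathcal O^*((cn/\log n)^n)$ time and polynomial space (Theorem 12). We show that every satisfiable instance has a *hint* of $n\log n-n\log\log n+\mathcal O(n)$ bits from which a solution can be recovered cheaply. If the chains of a solution are short, the hint assigns a level to each variable. If there is a long chain, the hint describes how the other variables attach to it, but not which variable sits where in the chain.

Our second contribution answers the second question for the 182 *gap-free* relations, which include all relations of RCC-5. Here we obtain $\mathcal O^*((cn/(\log n\log\log n))^n)$ time (Theorem 18). We omit the order of three sets of variables from the hint, choose these sets so that they interact only in pairs, and finish by triangle detection. For the full calculus we improve only the space bound. The constant $c$ is unspecified both here and in the earlier work, and we do not compare its values.

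Our proofs do not use the algorithm of Lagerkvist et al. (2026), but several ingredients come from elsewhere. Lemma 4 adapts the ordering certificates of Jonsson et al. (2021), using Horn rules in the spirit of Renz and Nebel (1999). Measuring a partial order by its greedy chains comes from work on sorting and graph entropy (Kahn & Kim, 1995; Cardinal, Fiorini, Joret, Jungers, & Munro, 2010, 2013). Lemma 11 is divide and conquer in the style of Gurevich and Shelah (1987); see Kozma and Tan (2026) for recent polynomial-space algorithms on partial orders. Solving constraint problems by triangle detection is due to Williams (2005). We choose the three sets by the digit argument of Erdős, Graham, and Szemerédi (1975) and Valiant (1977).

The subexponential algorithms for 3-SAT announced in 2026 extend to sparse Boolean constraint problems (see Koana, Kumabe, & Nederlof, 2026) and to ordering problems with few local constraints (Tan, 2027). We do not see how to apply them to dense RCC instances, and we do not use them.

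## 2 Preliminaries

Logarithms are binary, $L=\log n$, and $\mathcal O^*$ hides polynomial factors. We assume that $n$ exceeds a suitable constant. An integer $j\ge0$ has a self-delimiting code of at most $2\log(j+1)+1$ bits (Elias, 1975).

### 2.1 The Region Connection Calculus

A *region* is a nonempty regular closed subset of a topological space. Any two regions stand in exactly one of the basic relations $DC$, $EC$, $PO$, $EQ$, $TPP$, $NTPP$, $TPP^{-1}$, $NTPP^{-1}$. The basic relations of RCC-5 arise by merging $DC$ with $EC$, $TPP$ with $NTPP$, and $TPP^{-1}$ with $NTPP^{-1}$.

An instance of $\mathrm{CSP}(\text{RCC-8}^U)$ consists of a set $V$ of $n$ variables and a *network* $f$ that assigns a set of basic relations to each ordered pair. We assume that $f(v,u)=f(u,v)^{-1}$ and $f(v,v)=\{EQ\}$. The question is whether regions can be assigned to the variables so that each pair $(u,v)$ stands in a relation from $f(u,v)$. The answer is the same for arbitrary spaces, for $\mathbb R^d$, and for the homogeneous representation of RCC-8 (Renz, 2002; Bodirsky & Wölfl, 2011).

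### 2.2 Facts and Models

We express the basic relations by four types of *facts*:

- $\mathsf C(u,v)$ says that $u$ and $v$ meet.
- $\mathsf O(u,v)$ says that their interiors meet.
- $\mathsf P(u,v)$ says that $u\subseteq v$.
- $\mathsf N(u,v)$ says that $u\ne v$ and $u$ lies in the interior of $v$.

We identify $\mathsf C(u,v)$ with $\mathsf C(v,u)$, and $\mathsf O(u,v)$ with $\mathsf O(v,u)$. Table 1 gives the translation.

| Relation | Facts that hold |
|---|---|
| $DC$ | none |
| $EC$ | $\mathsf C$ |
| $PO$ | $\mathsf C,\ \mathsf O$ |
| $TPP$ | $\mathsf C,\ \mathsf O,\ \mathsf P(u,v)$ |
| $NTPP$ | $\mathsf C,\ \mathsf O,\ \mathsf P(u,v),\ \mathsf N(u,v)$ |
| $EQ$ | $\mathsf C,\ \mathsf O,\ \mathsf P(u,v),\ \mathsf P(v,u)$ |

*Table 1: The basic relations on a pair $(u,v)$, with converses omitted.*

Put $\mathsf C^+=\mathsf O^+=\mathsf O$ and $\mathsf P^+=\mathsf N^+=\mathsf N$. The *structural rules* are as follows, where $\mathsf R$ is any of the four types.

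- **(S1)** $\mathsf P(v,v)$.
- **(S2)** $\mathsf N(u,v)\to\mathsf P(u,v)$, $\ \mathsf P(u,v)\to\mathsf O(u,v)$, and $\mathsf O(u,v)\to\mathsf C(u,v)$.
- **(S3)** $\mathsf R(u,v)\wedge\mathsf P(v,z)\to\mathsf R(u,z)$, and $\mathsf R(u,v)\wedge\mathsf N(v,z)\to\mathsf R^+(u,z)$.

We write $\langle S\rangle$ for the closure of a set $S$ of facts under these rules, and $S|_Y$ for the facts of $S$ with both variables in $Y$. A *model* is a closed set containing no fact $\mathsf N(v,v)$. It gives each pair exactly one basic relation, and it is a *solution* if $f$ allows all these relations. The following lemma is a form of the known completeness of path consistency for basic relations.

**Lemma 1.** *An instance is satisfiable if and only if it has a solution.*

*Proof.* The rules are valid for regions, which gives one direction. Conversely, take a model and write $P_u=\{x:\mathsf P(u,x)\}$ and $N_u=\{x:\mathsf N(u,x)\}$. We build a space with one component for each fact $\mathsf C(u,v)$, including those with $u=v$.

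The component has isolated points labelled $N_u\cup N_v$, $P_u\cup N_v$ and $N_u\cup P_v$. If $\mathsf O(u,v)$ holds, it also has an isolated point labelled $P_u\cup P_v$. Finally, it has a point $b$ labelled $P_u\cup P_v$, whose smallest neighbourhood is the whole component. The region of $x$ consists of the points whose label contains $x$. It is nonempty and is the closure of its isolated points. The point $b$ is interior to it exactly when $x\in N_u\cup N_v$.

By the rules, two variables that share a label satisfy $\mathsf C$, and two that share the label of an isolated point satisfy $\mathsf O$. The component of $(x,y)$ gives the converses. Labels are closed upwards under $\mathsf P$, so $\mathsf P(x,y)$ implies inclusion. Likewise, $\mathsf N(x,y)$ implies inclusion in the interior. The component of $(x,x)$ gives these two converses. $\square$

A *path* in $S$ is a sequence $v_0,\dots,v_t$, with $t\ge0$, such that all $\mathsf P(v_{i-1},v_i)$ are in $S$. It is *strong* if some $\mathsf N(v_{i-1},v_i)$ is in $S$. A *fork* for $(u,v)$ consists of a fact $\mathsf C(u_0,v_0)\in S$, a path from $u_0$ to $u$, and a path from $v_0$ to $v$. It is *strong* if $\mathsf O(u_0,v_0)\in S$ or one of its paths is strong.

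**Lemma 2.** *Let $S$ be closed under (S1) and (S2). Then $\langle S\rangle$ contains $\mathsf P(u,v)$, $\mathsf N(u,v)$, $\mathsf C(u,v)$ or $\mathsf O(u,v)$ exactly when $S$ has, respectively, a path, a strong path, a fork or a strong fork for $(u,v)$.*

*Proof.* All these facts follow by (S3), and they include $S$. They are closed under (S3), which only appends a path. They are also closed under (S2), since a path from $u$ to $v$ forms a strong fork together with $\mathsf O(u,u)$. $\square$

## 3 Layerings and Chains

Our algorithms enumerate bit strings, called *hints*, and pass each to a *decoder* that also knows $f$. We stop the decoder if it exceeds its resource bounds, and we verify every solution it outputs. Hence a wrong hint does no harm, and it suffices to show that every satisfiable instance has one short hint that works.

In a model, write $u\prec v$ if $\mathsf P(u,v)$ holds and $\mathsf P(v,u)$ does not. A *chain* is a set totally ordered by $\prec$, and its *length* is its number of elements.

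**Definition 3.** A *layering* of a model is a map $h\colon V\to\mathbb Z$ such that $u\prec v$ implies $h(u)<h(v)$, and variables related by $EQ$ get the same value. We call $h(v)$ the *level* of $v$. The *constraint rules* of $f$ and $h$ are the following, for all distinct $u,v$ with $h(u)\le h(v)$.

- **(C1)** $\mathsf C(u,v)$, if $DC\notin f(u,v)$.
- **(C2)** $\mathsf C(u,v)\to\mathsf O(u,v)$, if $EC\notin f(u,v)$.
- **(C3)** $\mathsf O(u,v)\to\mathsf P(u,v)$, if $PO\notin f(u,v)$.
- **(C4)** $\mathsf P(u,v)\to\mathsf N(u,v)$, if $TPP\notin f(u,v)$ and $h(u)<h(v)$.

Let $M_h$ be the least set of facts closed under the structural rules and the constraint rules. It can be computed in polynomial time.

**Lemma 4.** *If $h$ is a layering of a solution $M$, then $M_h$ is a solution and $M_h\subseteq M$. Moreover, every $\mathsf P$-fact of $M_h$ is given by a path whose steps are conclusions of (C3) with premises in $M_h$.*

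*Proof.* By Table 1, $M$ is closed under the constraint rules. For (C3), note that $h(u)\le h(v)$ excludes $v\prec u$. Thus $M_h\subseteq M$, and $M_h$ is a model. The claim about paths follows by induction on derivations, simultaneously for $\mathsf P$- and $\mathsf N$-facts. A path between two variables of one level stays in that level, where (C3) applies in both directions. So $\mathsf P$ is symmetric on each level of $M_h$.

A pair with $h(u)<h(v)$ therefore has one of the relations $DC$, $EC$, $PO$, $TPP$, $NTPP$ in $M_h$. A pair on one level has one of $DC$, $EC$, $PO$, $EQ$. If the relation is $NTPP$ or $EQ$, it is also the relation in $M$ and is allowed. In the other cases it is allowed because $M_h$ is closed under the corresponding constraint rule. $\square$

From now on, $M$ is an inclusion-minimal solution. By Lemma 4, $M=M_h$ for every layering $h$ of $M$.

Suppose that some variables have been chosen as *roots*. Let $D$ be the set of variables $v$ with $\mathsf P(r,v)\in M$ for some root $r$, and let $U=V\setminus D$. Call $u,v\in D$ *linked* if they contain a common root.

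**Lemma 5.** *Let $h$ be a layering of $M$.*

*(a) The set $M|_U$ can be computed in polynomial time from the restrictions of $f$ and $h$ to $U$.*

*(b) Let $u,v\in D$ be distinct, with $h(u)\le h(v)$ and $PO\notin f(u,v)$. If they are linked, then $\mathsf P(u,v)\in M$. Otherwise $\mathsf O(u,v)\notin M$.*

*Proof.* No $\mathsf P$-fact leads from $D$ to $U$. Hence any rule application in the derivation of $M_h$ whose conclusion lies on $U$ has all its variables in $U$. This proves (a).

Linked variables satisfy $\mathsf O$, and hence $\mathsf P$ by (C3). Conversely, $\mathsf O(u,v)$ gives $\mathsf P(u,v)$, so any root in $u$ is also in $v$. This proves (b). $\square$

**Definition 6.** Partition $V$ into *greedy chains* by repeatedly removing a longest chain. Let $\ell(v)$ be the length of the greedy chain containing $v$. For an integer $1\le m\le n$, put
$$a_m=|\{v:\ell(v)>m\}|,\qquad X_m=\sum_{v:\ \ell(v)\le m}\log\frac m{\ell(v)}.$$

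A chain whose members all satisfy $\ell(v)\le t$ has length at most $t$, since it was still intact just before its first member was removed. The quantity $X_m$ governs both of our algorithms. When it is large, some layering has a short description.

**Lemma 7.** *For every $m$, some layering of $M$ can be described with*
$$n\log m+a_m\log(n/m)-X_m/4+\mathcal O(n)$$
*bits. From this description, $M$ can be computed in polynomial time.*

*Proof.* Let $b$ be the power of two with $n/m\le b<2n/m$. If $\ell(v)>m$, give $v$ the *step* $\Delta(v)=1$. Otherwise put $j(v)=\lfloor\frac12\log(m/\ell(v))\rfloor$ and $\Delta(v)=b2^{j(v)}$. A chain has at most $m4^{-j}$ members with $j(v)=j$, so its steps sum to at most $n+2bm\le5n$.

Give each $EQ$-class the largest step among its members, and process the classes from the bottom up. The level of a class is the least positive multiple of its step that exceeds the levels of all classes below it. This defines a layering $h$ with values at most $5n$. Since steps are powers of two, $\Delta(v)$ divides $h(v)$ for every $v$.

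The description gives $m$ and one bit per variable saying whether $\ell(v)>m$. If so, it gives $h(v)$ in $\log n+\mathcal O(1)$ bits. If not, it gives $j=j(v)$ and $h(v)/\Delta(v)$, which takes at most
$$2\log(j+1)+\log m-j+\mathcal O(1)\ \le\ \log m-\frac j2+\mathcal O(1)\ \le\ \log m-\frac14\log\frac m{\ell(v)}+\mathcal O(1)$$
bits. Summing gives the bound, and the decoder outputs $M_h$. $\square$

When $X_m$ is small, monotone maps have short descriptions. The decoder does not need to know the greedy chains for this.

**Lemma 8.** *Let $m$ be the length of a longest chain, and let $Y\subseteq V$.*

*(a) Suppose that the integers $\delta(v)\ge0$, for $v\in Y$, sum to at most $2m$ on each greedy chain. Then their codes have total length $\mathcal O(n+X_m)$.*

*(b) If the decoder knows $\prec$ on $Y$, then any order-preserving or order-reversing map $\varphi\colon Y\to\{0,\dots,m\}$ can be described with $\mathcal O(n+X_m)$ bits.*

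*Proof.* By concavity, the sum of $\log(1+\delta(v))$ over a greedy chain of length $\ell$ is at most $\ell\log(1+2m/\ell)\le\ell\log(3m/\ell)$. This proves (a).

For (b), we may assume that $\varphi$ preserves order, by passing to $m-\varphi$ if necessary. Going from the bottom up, give $\delta(v)=\varphi(v)-\max\{\varphi(u):u\in Y,\ u\prec v\}$, where an empty maximum is $0$. On a chain these numbers sum to at most $m$, by telescoping. $\square$

## 4 Improved Algorithms

Both algorithms *hide* a set $F\subseteq V$. This means that the hint lists $F$ as a set, but everywhere else refers to its members by anonymous numbers, called *slots*. The decoder must then find a way to place the variables of $F$ in the slots. In the analysis we identify each slot with the variable that occupies it in $M$. We write $W=V\setminus F$.

### 4.1 RCC-8 in Polynomial Space

Throughout this subsection, $m$ is the length of a longest chain and $X=X_m$. We first select a long chain with a simple internal structure. We then describe $M$ with this chain hidden, and finally show how to fill the slots.

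**Lemma 9.** *There is a chain $F$ with $|F|\ge m/2$, divided into consecutive blocks, such that two members $x\prec y$ are related by $TPP$ if they share a block and by $NTPP$ otherwise.*

*Proof.* Scan a longest chain upwards, and start a new block at $y$ whenever $\mathsf N(x,y)$ holds for the first member $x$ of the current block. By (S3), there is no $\mathsf N$-fact inside a block. The first members of blocks $i+1$ and $i+2$ satisfy $\mathsf N$. So, again by (S3), $\mathsf N$ holds from block $i$ to every block $j\ge i+2$. Keep the odd blocks or the even blocks, whichever contain more variables. $\square$

**Lemma 10.** *With $F$ hidden, $M$ can be described with $(n-m/2)\log m+\mathcal O(n+X)$ bits and decoded in polynomial time.*

*Proof.* Let $h(v)\in\{1,\dots,m\}$ be the length of a longest chain ending in $v$. This is a layering. Take the least member of $F$ as the only root, and put $Y=D\setminus F$, so that $W=U\cup Y$. The hint gives $m$, the sets $F$ and $U$, and the levels and blocks of the slots, in $\mathcal O(n)$ bits. It gives $h$ on $W$ in at most $(n-m/2)\log m+1$ bits. By Lemma 5(a), the decoder now knows $M|_U$.

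*Recovering the order on $Y$.* Let $G$ be the digraph on $D$ with an arc $(u,v)$ whenever $u\ne v$, $h(u)\le h(v)$ and $PO\notin f(u,v)$. All variables in $D$ are linked, so by Lemmas 4 and 5(b), $\mathsf P$ on $D$ is reachability in $G$. The decoder knows the subgraph induced by $Y$. Write $u\rightsquigarrow v$ for reachability in this subgraph. For $v\in Y$, define
$$\lambda(v)=\max\{h(x):x\in F,\ \mathsf P(x,v)\},\qquad \mu(v)=\min\{h(x):x\in F,\ \mathsf P(v,x)\},$$
where an empty minimum is $m+1$. Both maps preserve order, and $\lambda\le h\le\mu$. A path either avoids $F$ or meets it, so for $u,v\in Y$,
$$\mathsf P(u,v)\in M\iff u\rightsquigarrow v\ \text{ or }\ \mu(u)\le\lambda(v).\tag{1}$$

We describe $\lambda$ in order of increasing level. Let $b(v)$ be the largest $\lambda(u)$ with $u\rightsquigarrow v$ and $h(u)<h(v)$, or $0$ if there is no such $u$. The decoder knows $b(v)$ when it reaches $v$, and $b(v)\le\lambda(v)\le h(v)$. The hint gives
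$$\delta(v)=\min\{\lambda(v)-b(v),\ h(v)-\lambda(v)\},$$
together with a bit saying which term attains the minimum.

Restrict a greedy chain to $Y$. Its first member satisfies $\delta(v)\le\lambda(v)$. For consecutive members $u\prec v$, (1) leaves two cases. If $u\rightsquigarrow v$, then $\delta(v)\le\lambda(v)-\lambda(u)$. Otherwise $h(u)\le\mu(u)\le\lambda(v)$, and so $\delta(v)\le h(v)-h(u)$. Thus $\delta$ sums to at most $2m$ on the chain, and Lemma 8(a) applies.

Reversing the order, and using $m+1-h$ and $m+1-\mu$ in place of $h$ and $\lambda$, describes $\mu$ at the same cost. By (1), the decoder now knows $\prec$ on $Y$.

*Recovering the facts.* Fix $v\in W$. Each of $\mathsf C(v,x)$, $\mathsf O(v,x)$, $\mathsf P(v,x)$ and $\mathsf N(v,x)$ holds on a final segment of the slots $x$. Each of $\mathsf P(x,v)$ and $\mathsf N(x,v)$ holds on an initial segment. By (S3), the size of each segment is an order-preserving or order-reversing function of $v$. We describe these six functions by Lemma 8(b), separately on $U$ and on $Y$.

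The decoder now has every fact of $M$ that involves a slot. It closes these facts under the structural rules and under the constraint rules for pairs in $W$. The result is contained in $M$. It is also closed under the remaining constraint rules, because their conclusions involve a slot. Hence it equals $M_h=M$. $\square$

**Lemma 11.** *Given $M$ with $F$ hidden, a placement of $F$ in the slots that satisfies $f$ can be found in $2^{\mathcal O(n)}$ time and polynomial space.*

*Proof.* Such a placement exists. We solve the following problem recursively: place a given set of $j$ variables in a given interval of $j$ slots, so that all constraints among them and between them and $W$ hold. For $j\le1$ this is a direct check.

For $j>1$, halve the interval. Split each half into its parts inside and outside the block that contains the last slot of the left half. This gives at most four intervals, each with at most $\lceil j/2\rceil$ slots. By Lemma 9, the relation between slots from two different intervals depends only on the intervals. Try all distributions of the variables among the intervals, check the constraints between different intervals, and recurse on each interval separately.

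The time satisfies $t(j)\le4^j(4t(\lceil j/2\rceil)+n^{\mathcal O(1)})$, so $t(j)\le2^{\mathcal O(j)}n^{\mathcal O(1)}$. The recursion has logarithmic depth and stores polynomially many bits per call. $\square$

**Theorem 12.** *There is a constant $c$ such that every instance of $\mathrm{CSP}(\text{RCC-8}^U)$ with $n$ variables can be solved deterministically in $\mathcal O^*((cn/\log n)^n)$ time and polynomial space.*

*Proof.* Consider a satisfiable instance, and let $\kappa\ge1$ be the implied constant in Lemma 10. If $X\le m\log m/(4\kappa)$, use Lemmas 10 and 11. Otherwise use Lemma 7, where $a_m=0$. With $\gamma=1/(16\kappa)$, either choice gives a hint of at most
$$n\log m-\gamma m\log m+\mathcal O(n)\tag{2}$$
bits. If $m\le n/L$, this is at most $n\log(n/L)+\mathcal O(n)$. Otherwise write $m=zn/L$ with $z>1$. Then $\log m\ge L/2$, so (2) is at most
$$n\log(n/L)+n(\log z-\gamma z/2)+\mathcal O(n)\le n\log(n/L)+\mathcal O(n).$$
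We enumerate all strings up to this length, one at a time, and run both decoders on each. Every run takes $2^{\mathcal O(n)}$ time and polynomial space. $\square$

### 4.2 A Faster Algorithm for Gap-Free Relations

Hiding a single chain of length about $n/L$ saves only $\mathcal O(n)$ bits. To go further we hide parts of many chains at once, which we can do for the following fragment.

**Definition 13.** A set $R$ of basic relations is *gap-free* if $PO\notin R$, or if it satisfies all of
$$DC\in R\Rightarrow EC\in R,\qquad NTPP\in R\Rightarrow TPP\in R,\qquad NTPP^{-1}\in R\Rightarrow TPP^{-1}\in R.$$

There are $2^7+2\cdot3^3=182$ gap-free relations, and they include all relations of RCC-5. They are closed under intersection and converse. In this subsection every $f(u,v)$ is gap-free.

We proceed in four steps. We first replace the constraints on $D$ by required and forbidden facts. We then express the facts between $U$ and $D$ as reachability in a digraph. Next we choose three hidden sets such that little information passes between them in this digraph. Finally, we show that their placements can be checked two at a time.

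**Parameters.** Put $s=10^{-6}L\log L$ and $q=nL^{-0.3}$. Let $m$ now be the least positive integer with $a_m\le q$, and let $X=X_m$. The proof of Theorem 18 shows that the earlier hints are short enough unless
$$n/s<m\le q\qquad\text{and}\qquad X<4n\log(ms/n).\tag{3}$$
We assume (3) until that proof. It implies $X=\mathcal O(n\log L)$ and $X\le4ms$.

More than $q$ variables lie in greedy chains of length at least $m$. From these chains we can therefore cut $k=\lceil q/(2m)\rceil$ disjoint chains of length exactly $m$. Call them *tracks*, and let $Q$ be their union. Then
$$k=\mathcal O(L^{0.7}\log L),\qquad q/2\le|Q|=km\le2q.$$

As roots, take the least members of all greedy chains of length at least $mL^{-0.1}$. There are at most $sL^{0.1}$ roots, and $Q\subseteq D$. Give each $y\in U$ the *weight* $w(y)=\log(m/\ell(y))$. Then $w(y)\ge0.1\log L$, and the weights sum to at most $X$. Fix a layering $h\colon V\to\{1,\dots,n\}$ that puts all of $U$ below all of $D$.

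**Required and forbidden facts.** Let $\sigma$ be a permutation of $Q$, extended by the identity, and put $f^\sigma(u,v)=f(\sigma u,\sigma v)$. Any solution to $f^\sigma$ gives a solution to $f$ by renaming. The levels, the links, and the sets $M|_U$ and $M|_Q$ stay fixed as $\sigma$ varies.

For distinct $u,v\in D$ with $h(u)\le h(v)$, the *scale* of $(u,v)$ is
$$DC<EC<PO<TPP<NTPP\ \text{ if }h(u)<h(v),\qquad DC<EC<PO<EQ\ \text{ if }h(u)=h(v).$$
The sets of facts in Table 1 increase along each scale. Let $A^\sigma(u,v)$ consist of the members of $f^\sigma(u,v)$ on the scale, subject to two restrictions.

- If $PO\notin f^\sigma(u,v)$, keep only the members above $PO$ when $u,v$ are linked, and only those below $PO$ when they are not.
- If $u,v\in Q$, discard every relation except the one they have in $M$.

Since $f^\sigma$ is gap-free, $A^\sigma(u,v)$ is an interval of the scale, possibly empty. By Lemma 5(b), $A^{\mathrm{id}}(u,v)$ contains the relation of $(u,v)$ in $M$.

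For each nonempty interval, the facts of its least member are *required*, and the facts on the pair that its greatest member lacks are *forbidden*. Let $B^\sigma$ consist of the required facts, together with $\mathsf P(v,v)$, $\mathsf O(v,v)$ and $\mathsf C(v,v)$ for all $v\in D$. We also forbid $\mathsf N(y,v)$ whenever $y\in U$, $v\in D$ and $NTPP\notin f^\sigma(y,v)$.

**The row graph.** A *row fact* is a fact $\mathsf R(y,v)$ with $y\in U$ and $v\in D$, and we call $v$ its *head*. The digraph $\Gamma^\sigma$ has the row facts as vertices. Its *sources* are the row facts given by (C1) for $f^\sigma$. It has an arc from one row fact to another if the second follows from the first by one application of

- (S2), or one of (C2)–(C4) for $f^\sigma$, or
- (S3), with the other premise in $M|_U\cup B^\sigma$.

The level of the head never decreases along an arc. The presence of an arc depends on $\sigma$ only through its values at the two heads. Likewise, being a source depends only on the value at the head.

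**Lemma 14.** *Suppose that no $A^\sigma(u,v)$ is empty. Let $Z$ be a set of row facts that contains the sources of $\Gamma^\sigma$ and is closed under its arcs, and let $\hat M=\langle M|_U\cup B^\sigma\cup Z\rangle$.*

*(a) We have $\hat M|_U=M|_U$, and the facts of $\hat M$ between $U$ and $D$ are those of $Z$.*

*(b) Every fact of $\hat M|_D$ lies in $\langle B^\sigma\rangle$ or follows from two facts of $Z$ by (S3).*

*(c) If $\hat M$ has no forbidden fact, then it is a solution to $f^\sigma$.*

*Proof.* The generating set is closed under (S1) and (S2), and it has no path from $D$ to $U$.

We prove (a) by induction on derivations. Only (S3) needs attention. A conclusion on $U$ has both premises on $U$. For a conclusion between $U$ and $D$, one premise is a row fact. If the other premise lies on $U$, the application is an arc. Otherwise it is a $\mathsf P$- or $\mathsf N$-fact on $D$. This fact is given by a path in $B^\sigma$, and the application can be replaced by one arc for each step of the path.

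For (b), use Lemma 2. A path or fork that starts inside $D$ lies in $B^\sigma$. So consider a fork for $(u,v)$ that starts at $(u_0,v_0)$, where $u_0\in U$. Its first path gives a row fact on $(u_0,u)$, and the rest of the fork gives a row fact on $(u_0,v)$. Both are in $Z$ by (a), and together they yield the fact on $(u,v)$.

For (c), levels never decrease along a path, and they increase along a strong path. So $\hat M$ is a model. Pairs in $U$ are satisfied by (a). A pair between $U$ and $D$ is satisfied because $Z$ is closed under the constraint rules and has no forbidden fact. On each level of $D$, the $\mathsf P$-facts of $B^\sigma$ are symmetric, and hence so are those of $\hat M$. The relation of a pair in $D$ is therefore on its scale. It lies between the least and greatest members of the interval $A^\sigma(u,v)$, so it belongs to $f^\sigma(u,v)$. $\square$

**Choosing the hidden sets.** Let $Z^*$ be the set of row facts reachable from the sources of $\Gamma^{\mathrm{id}}$. Since $B^{\mathrm{id}}\subseteq M$, we have $Z^*\subseteq M$.

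Fix a type $\mathsf R$, a variable $y\in U$ and a track. As $M|_Q\subseteq B^{\mathrm{id}}$, there is an arc from $\mathsf R(y,v)$ to $\mathsf R(y,v')$ whenever $v\prec v'$ in the track. If $\mathsf R(y,v)\in Z^*$ for some $v$ in the track, we call the fact with the lowest such $v$ an *entry* and give it weight $w(y)$. The entries have total weight at most $4kX\le16|Q|s$.

For each entry, fix a shortest walk to it from a source. Its *parent* is the last earlier fact on this walk whose head is in $Q$, if there is one.

Let $T=\lfloor\frac15\log_3L\rfloor$. If $v\in Q$ and exactly $r$ members of $Q$ have lower levels than $v$, the *address* of $v$ is $\lfloor3^Tr/|Q|\rfloor$, written with $T$ ternary digits. An entry is *cut at* $\pi$ if its head and the head of its parent have different addresses whose longest common prefix is $\pi$. No entry is cut at more than one prefix. We average first over the $T$ possible lengths and then over the prefixes of one length. This gives a prefix $\pi$ of some length $\tau<T$ such that the entries cut at $\pi$ have total weight at most
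$$\frac{16|Q|s}{T3^\tau}=\frac{48ps}T,\qquad\text{where }p=\frac{|Q|}{3^{\tau+1}}.\tag{4}$$
Note that $p\ge|Q|L^{-0.2}\ge n/(2\sqrt L)$.

For $i\in\{0,1,2\}$, let $F_i$ consist of the members of $Q$ whose address begins with $\pi i$. We hide $F=F_0\cup F_1\cup F_2$. A level contains at most $k$ members of $Q$, so $|F_i|$ differs from $p$ by at most $k$. Each $F_i$, and also $F$, consists of all members of $Q$ in some interval of levels.

The following facts of $Z^*$ are the *seeds*:

1. the entries cut at $\pi$;
2. the facts whose head is, for some $i$ and some track, the lowest member of $F_i$ in that track.

From now on, $\sigma$ is composed of permutations $\sigma_i$ of the sets $F_i$. Consider the subgraph of $\Gamma^\sigma$ induced by the facts with head in $(D\setminus F)\cup F_i$. Let $Z_i$ be the set of facts reachable in this subgraph from the sources and seeds that it contains. Then $Z_i$ depends only on $\sigma_i$.

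**Lemma 15.** *For $\sigma=\mathrm{id}$, we have $Z_i\subseteq Z^*$, and $Z_i$ contains every fact of $Z^*$ with head in $F_i$.*

*Proof.* The inclusion holds because all seeds lie in $Z^*$. We prove the second claim by induction, first on the level of the head and then on the distance from the sources. Let $e=\mathsf R(y,v)\in Z^*$ with $v\in F_i$.

Suppose that $e$ is not an entry. Then there is an entry $\mathsf R(y,u)$ with $u\prec v$ in the same track. If $u\in F_i$, this entry is in $Z_i$ by induction. Otherwise $\mathsf R(y,b)$ is a seed, where $b$ is the lowest member of $F_i$ in the track. In both cases we reach $e$ by at most one more arc.

Now suppose that $e$ is an entry, and consider its walk.

- If it has no parent, then no earlier head on the walk is in $F$, so $e\in Z_i$.
- If the head of the parent is in $Q\setminus F$, then its level is below all levels of $F$. Again no earlier head is in $F$.
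- If the head of the parent is in $F_i$, then the parent is in $Z_i$ by induction, and the rest of the walk reaches $e$.
- If the head of the parent is in some $F_j$ with $j\ne i$, then $e$ is cut at $\pi$ and is a seed. $\square$

**Checking two sets at a time.** For $i\ne j$, let $D_{ij}=(D\setminus F)\cup F_i\cup F_j$ and $B_{ij}=B^\sigma|_{D_{ij}}$. We call $\sigma_i$ and $\sigma_j$ *compatible* if the following hold.

- **(P1)** No $A^\sigma(u,v)$ with $u,v\in D_{ij}$ is empty.
- **(P2)** Every arc from $Z_i\cup Z_j$ to a fact with head in $D_{ij}$ ends in $Z_i\cup Z_j$.
- **(P3)** The closure $\langle M|_U\cup B_{ij}\cup Z_i\cup Z_j\rangle$ has no forbidden fact.

These conditions do not involve the third permutation, and they can be tested in polynomial time.

**Lemma 16.** *The three identity permutations are pairwise compatible. From any three pairwise compatible permutations, a solution to $f^\sigma$ can be computed in polynomial time.*

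*Proof.* For the identity, (P1) was noted above and (P2) follows from Lemma 15. The closure in (P3) is contained in $M$, which has no forbidden fact.

Now take a pairwise compatible triple. By (P1), no interval is empty. Hence $B^\sigma$ agrees with $M$ on $F$, and every fact on two distinct slots that is not in $M$ is forbidden. By (P2), the set $Z=Z_0\cup Z_1\cup Z_2$ satisfies the hypotheses of Lemma 14. Any two facts of $Z$ lie in some $Z_i\cup Z_j$, so by (P3) they are not forbidden and yield nothing forbidden. By Lemma 14 and (P3), it now suffices to show that every fact of $\langle B^\sigma\rangle$ lies in some $\langle B_{ij}\rangle$. This is immediate for a fact given by a path or fork with at most two slots.

First consider a path between two slots, and cut it at every slot it visits. Each piece has at most two slots, so its facts are not forbidden and therefore belong to $M$. This also holds for a piece with equal ends, which cannot be strong. Composing in $M$, we see that the facts given by the whole path lie in $M|_F\subseteq B^\sigma$.

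In an arbitrary path, we can therefore replace the part between the first and last slots by a single step, which is strong if that part was. The new path has at most two slots. This settles paths, and also forks in which one of the two paths avoids $F$.

Finally, suppose that both paths of a fork meet $F$. Let $x,x'$ be their first slots and $z,z'$ their last slots. Up to $(x,x')$ the fork has at most two slots, so the facts it gives on $(x,x')$ are in $M$. By the claim about paths between slots, the facts it gives on $(z,z')$ are in $M$ too, and hence in $B^\sigma$. We can thus start the fork at $(z,z')$. The new fork has at most two slots, and it is strong if the old one was. $\square$

It remains to count the bits that the decoder needs in order to run the tests.

**Lemma 17.** *With $F$ hidden, all data needed to test compatibility can be described with at most $(n-2.95p)L$ bits.*

*Proof.* Recall that $pL\ge n\sqrt L/2$. The hint has five parts.

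*Levels.* The levels on $W$ take at most $(n-3p+3k)L+1$ bits. The sets $F_i$, and the sorted list of levels of the slots, take $\mathcal O(n)$ bits.

*Chains.* For each variable of $W$ and each slot, we give the index of its greedy chain and of its track, if any. The $i$th greedy chain has length at most $n/i$, so the index of the greedy chain of $v$ is at most $n/\ell(v)$. The total cost is $\mathcal O(n\log s+X)=\mathcal O(n\log L)$. The levels determine the order within each chain.

*Links.* Let $\beta=\sum_K\lceil\log(|K|+1)\rceil$, where $K$ ranges over the greedy chains. Choosing an initial or a final segment of every greedy chain takes $\beta$ bits. The chains of length at least $\sqrt m$ contribute $\mathcal O(nL/\sqrt m)$ to $\beta$. The others contribute at most their number of variables, which is at most $2X/\log m$. Hence $\beta=\mathcal O(n\log L/L)$. The variables containing a given root form a final segment of each chain. All these sets together thus cost $sL^{0.1}\beta=\mathcal O(nL^{0.1}\log^2L)$ bits. They determine $D$, $U$ and the links, and $M|_U$ follows by Lemma 5(a).

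*Facts on $Q$.* Fix a type $\mathsf R$ and an ordered pair of tracks. For $u$ in the first track, $\mathsf R(u,v)$ holds on a final segment of the second track, and the size of this segment is monotone in $u$. There are at most $\binom{2m}m\le4^m$ such functions. So $M|_Q$ takes $8k^2m=8k|Q|=\mathcal O(pL^{0.9}\log L)$ bits.

*Seeds.* For $y\prec y'$ in $U$, the row graph has an arc from $\mathsf R(y,v)$ to $\mathsf R(y',v)$ when $\mathsf R\in\{\mathsf C,\mathsf O\}$, and in the opposite direction when $\mathsf R\in\{\mathsf P,\mathsf N\}$. The facts of $Z^*$ with a given type and head are therefore described by one segment of each greedy chain, restricted to $U$. So the seeds of the second kind take at most $12k\beta=o(n)$ bits.

For the first kind, fix a type, a track, and a greedy chain of length $\ell$ that meets $U$. Suppose that they account for $r$ cut entries. By the arcs just mentioned, the heads of these entries are monotone in $y$. It therefore suffices to give $r$, the set of variables $y$, and the multiset of heads. Since $r\le\ell\le m$, there are at most $\binom{2m}r^2$ choices for a given $r$. Applying $\binom{2m}r\theta^r\le e^{2m\theta}$ with $\theta=\ell/(mL)$ gives
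$$\log\binom{2m}r\le r\log\frac{mL}\ell+\frac{3\ell}L\le11\,r\log\frac m\ell+\frac{3\ell}L,$$
where we used $\log(m/\ell)\ge0.1\log L$. We now sum over all types, tracks and chains. By (4) and $T\ge0.1\log L$, these seeds take at most
$$22\cdot\frac{48ps}T+\mathcal O\bigl(k(\beta+n/L)\bigr)\le0.011\,pL+o(n)$$
bits.

Altogether the hint has at most $(n-3p)L+0.011pL+o(pL)$ bits. $\square$

**Theorem 18.** *There is a constant $c$ such that every instance of $\mathrm{CSP}(\text{RCC-8}^U)$ with $n$ variables and only gap-free relations can be solved deterministically in*
$$\mathcal O^*\!\left(\left(\frac{cn}{\log n\,\log\log n}\right)^{\!n}\right)$$
*time and $2^{\mathcal O(n\log^{0.7}n)}$ space. In particular, this holds for $\mathrm{CSP}(\text{RCC-5}^U)$.*

*Proof.* The algorithm has two phases. The first runs the decoders of Theorem 12 on all hints of at most $n\log(n/s)+\mathcal O(n)$ bits. For a satisfiable instance, this succeeds whenever (3) fails:

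- If $m\le n/s$, Lemma 7 gives a hint of at most $(n-q)\log m+q\log n+\mathcal O(n)$ bits. This is at most $n\log(n/s)+\mathcal O(n)$, because $q\log s=\mathcal O(n)$.
- If $m>n/s$ and $X\ge4n\log(ms/n)$, then $a_m\log(n/m)=\mathcal O(n)$, and Lemma 7 gives the same bound.
- If $m>q$, then a longest chain has more than $q$ members. The bound (2) is then $nL-\Omega(nL^{0.7})$, which is smaller still.

The second phase covers (3). It tries all values of $m$ and $\tau$, which determine $k$ and $p$. For each, it tries all hints of at most $(n-2.95p)L$ bits that specify sets with $|F_i|\le p+k$. Given a hint, it builds the tripartite graph whose vertices are the placements of $F_0$, $F_1$ and $F_2$ in their slots, and whose edges join compatible placements. By Lemmas 16 and 17, there is a hint for which this graph has a triangle and every triangle yields a solution.

Each part of the graph has at most $n^{p+k}$ vertices. A triangle in a graph with $N$ vertices can be found deterministically in $\mathcal O(N^{2.81})$ time by matrix multiplication (Strassen, 1969; Itai & Rodeh, 1978). Up to polynomial factors, the second phase thus takes time
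$$n^{\,n-2.95p+2.81(p+k)}\le n^{\,n-p/10}\le n^n\,2^{-n\sqrt L/20}\le(n/s)^n.$$
Since $p\le q$, the space is $n^{\mathcal O(q)}=2^{\mathcal O(nL^{0.7})}$. $\square$

## 5 Concluding Remarks

The most immediate question is whether Theorem 18 extends to all of RCC-8. We used gap-freeness only to make each $A^\sigma(u,v)$ an interval. Under a constraint such as $\{PO,NTPP\}$, the fact $\mathsf N(u,v)$ becomes required only once $\mathsf P(u,v)$ has been derived. This may depend on a hidden set even when $u$ and $v$ are not hidden, so one walk in the row graph can involve all three placements.

Second, can the running time of Theorem 18 be reached in polynomial space? Triangle detection is the only step that needs more. Third, the factor $\log\log n$ comes from the number of digits in an address. A better way to choose the hidden sets might give $(n/\log^{1+\varepsilon}n)^n$ time for RCC-5.
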